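# Exact recovery in coupled Tucker super-resolution: a short proof from a single unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Prévost and Odille gave rank conditions under which a generic 3D image of low multilinear rank is determined by three noiseless observations, each degraded along one mode by a known full row-rank matrix. We give a shorter proof of their theorem and of its deterministic counterpart. Uniqueness follows from a dimension count on the fibers of one mode, and genericity from one nonzero minor. When all three degradations strictly reduce the dimension, the same criterion is also necessary, and it determines exactly which ranks are generically recoverable.

## I. INTRODUCTION

Multi-frame super-resolution in magnetic resonance imaging (MRI) merges several fast scans, each coarse in one direction, into a volume that is fine in all three. The scans alone do not determine the volume, so a prior is needed. Low tensor rank is a prior for which exact recovery can be proved.

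In remote sensing, such guarantees were obtained for the canonical polyadic model in [2] and for the Tucker model in [3]. Prévost and Odille [1] adapted the analysis of [3] to MRI. Their main result is a generic recovery theorem [1, Theorem III.2], derived from a deterministic one [1, Theorem III.1].

To our knowledge, theirs is the only proof in the literature. It identifies the three factor subspaces, forms the normal equations for the core, and studies the spectrum of the resulting Kronecker sum. It then checks that the solution does not depend on the chosen bases. For the generic case, it puts the degradation matrices in normal form and verifies a rank condition in each mode.

A separate line of work concerns the skeleton (or CUR) decomposition, which rebuilds a matrix from some of its rows and columns when their intersection has the rank of the whole matrix. See [4], and [5, Theorem 4.1] for a proof and a history. Caiafa and Cichocki [6] gave a tensor version under a full-rank condition in every mode, and observed that measurements in two modes suffice. The related step of learning a subspace from one image, and inverting a degradation on it, appears in the algorithms of [7] and [3, Algorithm 6].

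In this paper, we show that the skeleton principle, applied to one unfolding, proves the uniqueness statements of [1]. The core is never solved for, and no normal equations, eigenvalues or normal forms are needed. The principle is classical, and we prove the form we use. The device of establishing a generic rank by a single example is also standard, and is used in [1], [3]. Our contribution is the reduction to one mode, together with a converse showing that this reduction loses nothing when every degradation has a nontrivial kernel.

The rest of Section I fixes the notation. Section II describes the model and the one-mode criterion. Section III proves both theorems of [1]. Section IV gives the converse, which Section III does not use.

### A. Basic notation

We keep the conventions of [1]. The symbols $\otimes$ and $\boxtimes$ stand for the outer and Kronecker products, $\dagger$ for the pseudoinverse, and $x_+=\max(x,0)$.

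A mode-$n$ *fiber* of a third-order tensor $\mathcal X$ is a vector obtained by fixing every index but the $n$th. These fibers are the rows of the unfolding $\mathbf X^{(n)}$. The product $\mathcal X\bullet_n\mathbf M$ applies $\mathbf M$ to each of them. Given a mode $n$, we call the other two modes $p<q$.

We use two standard facts: the rank of a Kronecker product is the product of the ranks, and the zero set of a nonzero real polynomial has Lebesgue measure zero.

### B. Tensor decompositions

The *multilinear ranks* of $\mathcal X$ are the ranks of its three unfoldings. We write
$$[\![\mathcal G;\mathbf U_1,\mathbf U_2,\mathbf U_3]\!]=\mathcal G\bullet_1\mathbf U_1\bullet_2\mathbf U_2\bullet_3\mathbf U_3 .$$
The $n$th unfolding of this tensor is
$$(\mathbf U_q\boxtimes\mathbf U_p)\,\mathbf G^{(n)}\,\mathbf U_n^\top. \tag{1}$$
In particular, its mode-$n$ fibers lie in the column space of $\mathbf U_n$. The product is a *Tucker decomposition* if its multilinear ranks equal the dimensions of $\mathcal G$. The factors then have full column rank.

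## II. SUPER-RESOLUTION IN THE COUPLED TUCKER MODEL

### A. The reconstruction problem

The unknown image is
$$\mathcal Z=[\![\mathcal G;\mathbf U_1,\mathbf U_2,\mathbf U_3]\!]\in\mathbb R^{N_1\times N_2\times N_3}, \tag{2}$$
where $\mathcal G\in\mathbb R^{R_1\times R_2\times R_3}$, $\mathbf U_n\in\mathbb R^{N_n\times R_n}$ and $1\le R_n\le N_n$. For known matrices $\mathbf D_n\in\mathbb R^{d_n\times N_n}$, we observe without noise
$$\mathcal Y_n=\mathcal Z\bullet_n\mathbf D_n,\qquad n=1,2,3. \tag{3}$$
In [1], the triples $(N_n)$, $(d_n)$ and $(\mathbf U_n)$ are written $(I,J,K)$, $(I_1,J_2,K_3)$ and $(\mathbf U,\mathbf V,\mathbf W)$.

A tensor $\widehat{\mathcal Z}$ is *admissible* if its multilinear ranks are at most $(R_1,R_2,R_3)$ and $\widehat{\mathcal Z}\bullet_n\mathbf D_n=\mathcal Y_n$ for all $n$. The image $\mathcal Z$ is admissible, and the question is whether any other tensor is.

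The rank bound is explicit in [1, Theorem III.1] and implicit in [1, Theorem III.2]. Without it, any outer product of kernel vectors of $\mathbf D_1,\mathbf D_2,\mathbf D_3$ could be added to $\mathcal Z$.

### B. Reduction to one mode

We collect the mode-$n$ fibers of the two observations that are not degraded in mode $n$:
$$\mathbf S_n=\begin{bmatrix}\mathbf Y_p^{(n)}\\ \mathbf Y_q^{(n)}\end{bmatrix},\qquad L_n=\text{row space of }\mathbf S_n .$$
These are the concatenated unfoldings of [1]. Note that $\operatorname{rank}(\mathbf S_n\mathbf D_n^\top)=\dim\mathbf D_nL_n\le R_n$.

**Lemma II.1.** *If $\operatorname{rank}(\mathbf S_n\mathbf D_n^\top)=R_n$ for some $n$, then $\mathcal Z$ is the only admissible tensor.*

*Proof.* Let $\widehat{\mathcal Z}$ be admissible, and let $F$ be the span of its mode-$n$ fibers. A product along another mode only forms linear combinations of these fibers, so $L_n\subseteq F$. Therefore
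$$R_n=\dim\mathbf D_nL_n\le\dim L_n\le\dim F\le R_n .$$
Hence $F=L_n$, and $\mathbf D_n$ is injective on $L_n$. Each mode-$n$ fiber of $\widehat{\mathcal Z}$ is thus the unique vector of $L_n$ that $\mathbf D_n$ maps to the corresponding fiber of $\mathcal Y_n$. This description depends only on the observations. $\square$

## III. EXACT RECOVERY ANALYSIS

The two theorems below are numbered as in [1].

### A. Deterministic recovery

**Theorem III.1.** *Assume (2) and (3), with factors of full column rank.*

1. *If $\operatorname{rank}\mathbf S_n=\operatorname{rank}(\mathbf D_n\mathbf U_n)=R_n$ for some $n$, then $\mathcal Z$ is the only admissible tensor.*
2. *If $\operatorname{rank}(\mathbf D_n\mathbf U_n)<R_n$ for all $n$, then there is a continuum of admissible tensors $\widehat{\mathcal Z}$ of the form (2), and $\|\widehat{\mathcal Z}-\mathcal Z\|_F$ is unbounded on it.*

Part 1 assumes less than [1], which asks for $\operatorname{rank}\mathbf S_n=R_n$ in all three modes.

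*Proof.*

- *Proof of 2).* Choose $\mathbf a_n\neq\mathbf 0$ with $\mathbf D_n\mathbf U_n\mathbf a_n=\mathbf 0$, and put $\mathbf u_n=\mathbf U_n\mathbf a_n\ne\mathbf 0$. For every $t\in\mathbb R$, the tensor
$$\mathcal Z+t\,\mathbf u_1\otimes\mathbf u_2\otimes\mathbf u_3=[\![\mathcal G+t\,\mathbf a_1\otimes\mathbf a_2\otimes\mathbf a_3;\mathbf U_1,\mathbf U_2,\mathbf U_3]\!]$$
is admissible, because $\mathbf D_n\mathbf u_n=\mathbf 0$. Its distance to $\mathcal Z$ is $|t|\,\|\mathbf u_1\|\|\mathbf u_2\|\|\mathbf u_3\|$.

- *Proof of 1).* The matrix $\mathbf D_n$ is injective on the column space of $\mathbf U_n$, which contains $L_n$. So $\dim\mathbf D_nL_n=\dim L_n=R_n$, and Lemma II.1 applies. $\square$

### B. Generic recovery

**Theorem III.2.** *Assume (2) and (3). Let $\mathbf D_1,\mathbf D_2,\mathbf D_3$ be fixed and of full row rank, and let $(\mathcal G,\mathbf U_1,\mathbf U_2,\mathbf U_3)$ have an absolutely continuous joint distribution.*

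1. *If $R_n\le d_n$ for some $n$, and*
$$\begin{cases}R_1\le\min(R_3,d_3)\,R_2,\\ R_2\le\min(R_3,d_3)\,R_1,\\ R_3\le\min(R_1,d_1)\min(R_2,d_2),\end{cases} \tag{4}$$
*then with probability 1, $\mathcal Z$ is the only admissible tensor.*
2. *If $R_n>d_n$ for all $n$, then for every realization there is a continuum of admissible tensors $\widehat{\mathcal Z}$, and $\|\widehat{\mathcal Z}-\mathcal Z\|_F$ is unbounded on it.*

*Proof.*

- *Proof of 2).* Since $R_n\le N_n$, we can write $\mathbf U_n=\mathbf U_n'\mathbf T_n$ with $\mathbf U_n'\in\mathbb R^{N_n\times R_n}$ of full column rank, and absorb $\mathbf T_n$ into the core. As $\operatorname{rank}(\mathbf D_n\mathbf U_n')\le d_n<R_n$, part 2 of Theorem III.1 applies.

- *Proof of 1).* Fix $n$ with $R_n\le d_n$. Take $m=3$ if $n\ne3$ and $m=1$ if $n=3$, and let $\ell$ be the remaining mode. The $n$th line of (4) gives
$$R_n\le\min(R_m,d_m)\,R_\ell . \tag{5}$$
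By (1), the matrix $\mathbf S_n\mathbf D_n^\top$ contains the block
$$\mathbf Y_m^{(n)}\mathbf D_n^\top=\mathbf B\,\mathbf G^{(n)}(\mathbf D_n\mathbf U_n)^\top, \tag{6}$$
where $\mathbf B$ is the Kronecker product of $\mathbf D_m\mathbf U_m$ and $\mathbf U_\ell$, in the order given by (1).

  We exhibit parameters for which (6) has rank $R_n$. For each $k$, let $\mathbf U_k$ consist of the first $R_k$ vectors of a basis of $\mathbb R^{N_k}$ that begins with the rows of $\mathbf D_k$. Since $\mathbf D_k$ is injective on its row space,
$$\operatorname{rank}\mathbf U_k=R_k,\qquad\operatorname{rank}(\mathbf D_k\mathbf U_k)=\min(R_k,d_k). \tag{7}$$
By (5), $\operatorname{rank}\mathbf B\ge R_n$, so we can choose $\mathbf G^{(n)}$ to select $R_n$ independent columns of $\mathbf B$. The last factor in (6) has full row rank $R_n$, so the product has rank $R_n$.

  Some $R_n\times R_n$ minor of $\mathbf S_n\mathbf D_n^\top$ is therefore a nonzero polynomial in the entries of $(\mathcal G,\mathbf U_1,\mathbf U_2,\mathbf U_3)$. It is nonzero with probability 1, and Lemma II.1 applies. $\square$

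This completes the proof of the results of [1]. Part 1 used only one of the three inequalities in (4). The Appendix turns Lemma II.1 into a reconstruction formula.

## IV. SHARPNESS OF THE RECOVERY CONDITIONS

Theorem III.2 leaves open the ranks for which some $R_n\le d_n$ but (4) fails. This is the hatched area of [1, Fig. 1]. We settle these cases when $d_n<N_n$ for all $n$, as holds in super-resolution.

### A. Deterministic characterization

**Theorem IV.1.** *Assume (2) and (3), with $d_n<N_n$ for all $n$. Then $\mathcal Z$ is the only admissible tensor if and only if $\operatorname{rank}(\mathbf S_n\mathbf D_n^\top)=R_n$ for some $n$. Otherwise, there is a line of admissible tensors through $\mathcal Z$.*

*Proof.* Sufficiency is Lemma II.1. Suppose now that $\dim\mathbf D_nL_n<R_n$ for all $n$. Let $F_n\supseteq L_n$ be the span of the mode-$n$ fibers of $\mathcal Z$.

- *Case 1: $L_n\ne F_n$ for some $n$.* Choose a nonzero $\mathbf f\in F_n$ orthogonal to $L_n$ and a nonzero $\mathbf u\in\ker\mathbf D_n$. Set
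$$\mathcal Z_t=\mathcal Z\bullet_n(\mathbf I+t\,\mathbf u\mathbf f^\top).$$
This tensor is of the form (2), so it satisfies the rank bounds. It reproduces $\mathcal Y_n$ because $\mathbf D_n\mathbf u=\mathbf 0$. It reproduces $\mathcal Y_p$ and $\mathcal Y_q$ because their mode-$n$ fibers are orthogonal to $\mathbf f$. Finally, $\mathcal Z\bullet_n\mathbf u\mathbf f^\top\neq0$ because $\mathbf 0\ne\mathbf f\in F_n$. The tensors $\mathcal Z_t$ therefore form a line.

- *Case 2: $L_n=F_n$ for all $n$.* If $F_n$ contains a nonzero vector of $\ker\mathbf D_n$, call it $\mathbf u_n$. If not, then $\dim F_n=\dim\mathbf D_nL_n<R_n$, and we let $\mathbf u_n$ be any nonzero vector of $\ker\mathbf D_n$. In both cases $\dim(F_n+\mathbb R\mathbf u_n)\le R_n$. Hence $\mathcal Z+t\,\mathbf u_1\otimes\mathbf u_2\otimes\mathbf u_3$ is admissible for all $t$. $\square$

### B. Generic characterization

For each mode $n$, put
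$$c_n=R_pR_q-(R_p-d_p)_+(R_q-d_q)_+ .$$

**Theorem IV.2.** *In the setting of Theorem III.2, assume that $d_n<N_n$ for all $n$. If*
$$R_n\le\min(d_n,c_n)\quad\text{for some } n, \tag{8}$$
*then with probability 1, $\mathcal Z$ is the only admissible tensor. If (8) fails, then for every realization there is a line of admissible tensors.*

*Proof.* By (1),
$$\mathbf S_n\mathbf D_n^\top=\mathbf B_n\mathbf G^{(n)}(\mathbf D_n\mathbf U_n)^\top,\qquad \mathbf B_n=\begin{bmatrix}\mathbf U_q\boxtimes\mathbf D_p\mathbf U_p\\ \mathbf D_q\mathbf U_q\boxtimes\mathbf U_p\end{bmatrix}.$$
Up to vectorization, $\mathbf B_n$ sends $\mathbf X\in\mathbb R^{R_p\times R_q}$ to the pair
$$\big(\mathbf D_p\mathbf U_p\mathbf X\mathbf U_q^\top,\ \ \mathbf U_p\mathbf X(\mathbf D_q\mathbf U_q)^\top\big).$$
Its kernel contains the space of matrices with columns in $\ker(\mathbf D_p\mathbf U_p)$ and rows in $\ker(\mathbf D_q\mathbf U_q)$. It equals this space when $\mathbf U_p$ and $\mathbf U_q$ have full column rank. The dimension of this space is
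$$\big(R_p-\operatorname{rank}(\mathbf D_p\mathbf U_p)\big)\big(R_q-\operatorname{rank}(\mathbf D_q\mathbf U_q)\big)\ \ge\ (R_p-d_p)_+(R_q-d_q)_+ .$$
Thus $\operatorname{rank}\mathbf B_n\le c_n$ always, with equality for factors satisfying (7).

If (8) holds, the example and the minor argument in the proof of Theorem III.2 apply with $\mathbf B_n$ in place of $\mathbf B$. If (8) fails, then $\operatorname{rank}(\mathbf S_n\mathbf D_n^\top)\le\min(d_n,c_n)<R_n$ for all $n$, and Theorem IV.1 gives a line of admissible tensors. $\square$

### C. Examples

*1) Equal resolutions.* Let $d_1=d_2=d_3=d<\min_nN_n$, as in the phantom experiments of [1]. Assume $R_n\le R_pR_q$ for all $n$, which holds for the multilinear ranks of any tensor. Then $c_n$ equals either $R_pR_q\ge R_n$ or $d(R_p+R_q-d)\ge d$. So (8) reduces to $\min(R_1,R_2,R_3)\le d$.

*2) Unequal resolutions.* Let $N_1=N_2=N_3=7$, $R_1=R_2=3$ and $d_1=d_2=1$, so that $c_3=5$. Generic recovery holds for $R_3=d_3=5$, and recovery fails for every image when $R_3=d_3=6$. Neither case is covered by Theorem III.2.

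## V. CONCLUSION

In the noiseless coupled Tucker model of [1], one mode suffices to certify recovery. Two observations reveal the span of the fibers in that mode, and the third locates each fiber within the span. This gives short proofs of both recovery theorems of [1]. When all three degradations reduce the dimension, the criterion is also necessary. Stability under noise is not addressed here.

## APPENDIX

Under the hypothesis of Lemma II.1, the image is given by the skeleton formula (compare [5], [6])
$$\mathbf Z^{(n)}=\mathbf Y_n^{(n)}\,(\mathbf S_n\mathbf D_n^\top)^\dagger\,\mathbf S_n .$$
Indeed, the proof of the lemma shows that $\mathbf Z^{(n)}=\mathbf C\mathbf S_n$ for some matrix $\mathbf C$, and that $\mathbf M=\mathbf S_n\mathbf D_n^\top$ has the same rank as $\mathbf S_n$. The two matrices then have the same column space, so $\mathbf M\mathbf M^\dagger\mathbf S_n=\mathbf S_n$. Since $\mathbf Y_n^{(n)}=\mathbf C\mathbf M$, we obtain $\mathbf Y_n^{(n)}\mathbf M^\dagger\mathbf S_n=\mathbf C\mathbf S_n=\mathbf Z^{(n)}$.
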